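# Existence of Complete Solutions to Hybrid Systems for All Measurable Inputs Can Depend on the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid system with a continuous-time input reads individual values of that input whenever it jumps. We ask how irregular an input must be to exclude every $t$-complete solution from a given initial state. We first show that existence for all Borel inputs implies existence for all Lebesgue measurable inputs if the solutions can be selected causally or, under standard regularity conditions and linear growth, if they need at most one jump. We then show that this implication fails with two jumps. In particular, we construct a system with a constant flow map, an affine jump map and closed rational polyhedral flow and jump sets, whose solutions from the origin jump at most twice. Every Borel input admits a complete solution from the origin, while the same statement for Lebesgue measurable inputs is equivalent to the failure of the continuum hypothesis. For càdlàg inputs, the existence question for such systems is algorithmically undecidable.

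## 1 Introduction

Noise and disturbances acting on a hybrid system are naturally described by functions of ordinary time that are fixed before the solution is. Heemels, Postoyan, Bernard, Scheres and Sanfelice [1] formalized this for the hybrid inclusions of [2]. In contrast to [3,4], their inputs do not share the time domain of the solution. They are arbitrary Lebesgue measurable, locally essentially bounded functions, and a jump at time $t$ uses the value $w(t)$. The results in [1] include sufficient conditions on the data for nontrivial solutions to exist and a classification of maximal solutions. Moreover, [1, Example 3.2] shows that a single input value can prevent existence.

In this paper we study a global question: does a given initial state admit, for *every* input, *some* solution defined for all $t\geq0$? Without inputs, the states admitting a complete solution form a viability kernel, which under suitable assumptions is the largest closed set satisfying a tangent cone and jump condition [5]. One may hope for a similar description here. In view of the examples in [1], one may also expect that any failure is caused by a fairly simple input.

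We obtain the following results, each valid for both solution concepts of [1].

1. It suffices to consider Borel inputs if solutions can be selected causally (Theorem 3.2). The same holds for solutions with at most one jump, under standard regularity conditions and linear growth (Theorem 3.3).
2. With two jumps, Borel inputs do not suffice, even for closed polyhedral data (Proposition 4.3).
3. For each $n\geq1$, there is an explicit polyhedral system with two jumps for which the answer is positive if and only if $2^{\aleph_0}>\aleph_n$ (Theorem 4.4). This is our main result. If the usual axioms ZFC are consistent, they therefore do not decide the question, and no certificate of the usual viability type provably characterizes the property (Corollary 4.5).
4. For the càdlàg inputs of [1, Section 4], no algorithm decides the question for polyhedral systems with two jumps (Proposition 5.1).

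The obstructing inputs in items 2 and 3 are not Borel. These items thus concern the limits of the solution concept, and not physically realizable noise. They are compatible with the sufficient conditions in [1].

Several ingredients have precedents. The set-theoretic fact we use is due to Sierpiński and Kuratowski [6]. Statements that hold for Borel functions, but are equivalent to the failure of the continuum hypothesis (CH) for arbitrary functions, appear in [7,8], and an independence result in learning theory is given in [9]. A related contrast occurs in the monadic theory of the real line, which is undecidable [10] but becomes decidable over Borel sets [11]. Item 4 adapts the idea behind the undecidability of universality for timed automata [12,13], where a run guesses an error in an encoded computation. For timed automata, bounding time restores decidability [14], whereas here both the time window and the number of jumps are bounded.

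The difficulty in our setting is that a solution sees only two input samples and tests them against a *closed* polyhedral set. Hence an obstructing input can only be constrained through strict linear inequalities, and it must also remain measurable. Lemma 4.2 shows that such constraints can nevertheless force the input to fill a cube.

**Notation:** We write $\mathbb N=\{0,1,\dots\}$. The Euclidean norm is $|\cdot|$, the maximum norm is $\|\cdot\|$, and $\operatorname{int}I$ is the interior of $I$. A null set is a set of Lebesgue measure zero. A set is *polyhedral* if it is a finite union of sets defined by finitely many non-strict affine inequalities with rational coefficients. The first uncountable ordinal is $\omega_1$, and CH is the statement $2^{\aleph_0}=\aleph_1$. We work in ZFC.

## 2 Problem formulation

### 2.1 Class of systems and preliminaries

Consider $\mathcal H=(C,F,D,G,W)$ given by
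$$
\begin{cases}\dot x\in F(x,w) & (x,w)\in C,\\ x^+\in G(x,w) & (x,w)\in D,\end{cases}\tag{1}
$$
where $\emptyset\neq W\subseteq\mathbb R^{n_w}$ and $C,D\subseteq\mathbb R^{n_x}\times W$. As in [1], we assume the following throughout.

**Standing Assumption 1.** Both $C$ and $W$ are closed.

Let $\mathcal L_W$ be the set of Lebesgue measurable, locally essentially bounded functions $w:\mathbb R_{\geq0}\to W$. Functions that agree almost everywhere are not identified. Let $\mathcal B_W$ consist of the Borel functions in $\mathcal L_W$. Let $\mathcal{PC}_W$ consist of the càdlàg inputs of [1], which are right-continuous, have left limits, and have finitely many discontinuities on bounded intervals. Then $\mathcal{PC}_W\subseteq\mathcal B_W\subseteq\mathcal L_W$.

We use hybrid time domains and hybrid arcs as in [2]. We also use Lusin's theorem that the image of a Borel set under a Borel map between Euclidean spaces is Lebesgue measurable [15].

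### 2.2 Definitions

A *$w$-flow* on an interval $I$ is a locally absolutely continuous function $z:I\to\mathbb R^{n_x}$ such that $\dot z(t)\in F(z(t),w(t))$ for almost all $t\in I$ and
$$
(z(t),w(t))\in C\quad\text{for all }t\in\operatorname{int}I.\tag{2}
$$

**Definition 1** ([1]). A hybrid arc $\phi$ is an *e-solution* for the input $w$ if

- each $\phi(\cdot,j)$ is a $w$-flow on its interval of definition;
- whenever $(t,j),(t,j+1)\in\operatorname{dom}\phi$, we have $(\phi(t,j),w(t))\in D$ and $\phi(t,j+1)\in G(\phi(t,j),w(t))$.

Requiring (2) only for almost all $t$ defines *ae-solutions*. A solution is *complete* if its domain is unbounded, and *$t$-complete* if its domain is unbounded in the $t$-direction.

We fix either concept, together with its notion of $w$-flow, and simply speak of solutions.

**Definition 2.** An input $w$ *blocks* $\xi\in\mathbb R^{n_x}$ if there is no $t$-complete solution $\phi$ for $w$ with $\phi(0,0)=\xi$. For $\mathbb W\subseteq\mathcal L_W$, the pair $(\mathcal H,\xi)$ is *$\mathbb W$-solvable* if no $w\in\mathbb W$ blocks $\xi$.

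## 3 When Borel inputs suffice

In this section, we give two conditions under which $\mathcal B_W$-solvability carries over to $\mathcal L_W$. The next lemma shows that flows cause no difficulty.

**Lemma 3.1.** *For each $w\in\mathcal L_W$ there is a Borel set $B\subseteq\mathbb R_{\geq0}$ with null complement such that $w|_B$ is Borel and the following holds. If $v\in\mathcal L_W$ agrees with $w$ on $B$, then every $v$-flow is a $w$-flow.*

*Proof.* Take a Borel set $B_0$ with null complement on which $w$ is Borel. The graph of $w$ is a separable metric space, so there is a countable set $Q$ such that $\{(t,w(t)):t\in Q\}$ is dense in it. Put $B=B_0\cup Q$.

Let $z$ be a $v$-flow on $I$. Since $v=w$ almost everywhere, only the everywhere version of (2) needs an argument. Given $t\in\operatorname{int}I$, choose $t_k\in Q$ with $(t_k,w(t_k))\to(t,w(t))$. For large $k$ we have $(z(t_k),w(t_k))=(z(t_k),v(t_k))\in C$. As $C$ is closed, $(z(t),w(t))\in C$. $\square$

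### 3.1 Causal solutions

A family $(\phi_v)_{v\in\mathcal B_W}$, where $\phi_v$ is a solution for $v$, is *causal* if $v=v'$ on $[0,T)$ implies that $\phi_v$ and $\phi_{v'}$ have the same domain and values within $[0,T)\times\mathbb N$.

**Theorem 3.2.** *If there is a causal family $(\phi_v)_{v\in\mathcal B_W}$ of $t$-complete solutions from $\xi$, then $(\mathcal H,\xi)$ is $\mathcal L_W$-solvable.*

*Proof.* Let $w\in\mathcal L_W$, take $B$ from Lemma 3.1, and fix $\eta\in W$. For a countable set $S\subseteq\mathbb R_{\geq0}$, let $v_S$ equal $w$ on $B\cup S$ and $\eta$ elsewhere. Then $v_S\in\mathcal B_W$. Call $t$ an *error* of $S$ if $\phi_{v_S}$ jumps at time $t$ and $v_S(t)\neq w(t)$. If some $S$ has no error, then $\phi_{v_S}$ is a solution for $w$ by Lemma 3.1, and we are done.

Suppose that every countable $S$ has an error. A $t$-complete solution has finitely many jumps in bounded time, so $S$ has a least error. For $\alpha<\omega_1$, define $t_\alpha$ recursively as the least error of the countable set $S_\alpha=\{t_\beta:\beta<\alpha\}$.

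We claim that $\alpha\mapsto t_\alpha$ is strictly increasing. Assume this holds below $\alpha$, and let $\beta<\alpha$. Since $v_{S_\alpha}(t_\beta)=w(t_\beta)$, we have $t_\alpha\neq t_\beta$. Moreover, $S_\alpha\setminus S_\beta\subseteq[t_\beta,\infty)$, so $v_{S_\alpha}=v_{S_\beta}$ on $[0,t_\beta)$. If $t_\alpha<t_\beta$, causality would make $t_\alpha$ an error of $S_\beta$, contradicting the choice of $t_\beta$. This proves the claim.

The intervals $(t_\alpha,t_{\alpha+1})$, $\alpha<\omega_1$, are then uncountably many disjoint nonempty open intervals, which is impossible. $\square$

**Remark 3.1.** Theorem 3.2 applies when each Borel input has exactly one maximal solution from $\xi$ and this solution is $t$-complete. Indeed, if $v=v'$ on $[0,T)$, the part of $\phi_v$ with $t<T$ is a solution for $v'$. It extends to a maximal solution, which must be $\phi_{v'}$.

### 3.2 Solutions with at most one jump

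We now allow solutions to depend on the whole input, and impose the next conditions. See [2, Definitions 5.9 and 5.14] for the terminology.

**Assumption 3.1.**

(i) The set $D$ is closed. The maps $F$ and $G$ are outer semicontinuous and locally bounded relative to $C$ and $D$, respectively.

(ii) The map $F$ has convex values on $C$, and there is $\kappa>0$ such that $|f|\leq\kappa(1+|x|+|\eta|)$ for all $(x,\eta)\in C$ and $f\in F(x,\eta)$.

**Theorem 3.3.** *Let Assumption 3.1 hold. If every input in $\mathcal B_W$ admits a $t$-complete solution from $\xi$ with at most one jump, then so does every input in $\mathcal L_W$.*

*Proof.* Suppose that $w\in\mathcal L_W$ admits no such solution. Let $\Omega$ be the set of $(t,\eta)\in\mathbb R_{\geq0}\times W$ for which there are $w$-flows $y$ on $[0,t]$ and $z$ on $[t,\infty)$ with
$$
y(0)=\xi,\qquad (y(t),\eta)\in D,\qquad z(t)\in G(y(t),\eta).\tag{3}
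$$
Then $(t,w(t))\notin\Omega$ for all $t$.

We first show that $\Omega$ is closed. Let $(t_k,\eta_k)\in\Omega$ converge to $(t,\eta)$, and extend the associated flows $y_k,z_k$ continuously by constants to $\mathbb R_{\geq0}$. By Assumption 3.1(ii) and Gronwall's inequality, the $y_k$ are uniformly bounded and uniformly Lipschitz on bounded intervals. The points $z_k(t_k)$ are then bounded by Assumption 3.1(i), so the $z_k$ have the same two properties. Along a subsequence, $y_k\to y$ and $z_k\to z$ locally uniformly. Assumption 3.1(i) gives (3).

Let $J$ be a compact subinterval of $(0,t)$. Since $C$ is closed, either version of (2) passes from $y_k$ to $y$ on $J$. Also, $\dot y_k\to\dot y$ weakly in $L^2(J)$. By Mazur's lemma, for almost all $s\in J$ the vector $\dot y(s)$ lies in the closed convex hull of each tail of the sequence $(\dot y_k(s))_k$. For almost all $s$, Assumption 3.1(i) implies that the distance from $\dot y_k(s)$ to the closed convex set $F(y(s),w(s))$ tends to zero. Hence $\dot y(s)\in F(y(s),w(s))$, and $y$ is a $w$-flow on $[0,t]$. The same argument applies to $z$ on $[t,\infty)$. Thus $(t,\eta)\in\Omega$.

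Next, let $(\zeta_k)_{k\in\mathbb N}$ be dense in $W$. For each $t$, the set $\{\eta\in W:(t,\eta)\notin\Omega\}$ is relatively open and contains $w(t)$. There is therefore a least $k(t)$ with $(t,\zeta_{k(t)})\notin\Omega$, and $k(\cdot)$ is Borel. With $B$ from Lemma 3.1, put $v=w$ on $B$ and $v(t)=\zeta_{k(t)}$ elsewhere. Then $v\in\mathcal B_W$ and its graph avoids $\Omega$.

By hypothesis, $v$ admits a $t$-complete solution from $\xi$ with at most one jump. Its flows are $w$-flows. If it has no jump, it is a solution for $w$. If it jumps at time $t$, then $(t,v(t))\in\Omega$. Both cases are contradictions. $\square$

## 4 Systems with two jumps

### 4.1 A polyhedral class of systems

Let $W$ be a compact box with rational vertices, and let $R\subseteq([0,1]\times W)^2$ be polyhedral. The associated *two-jump system* has state $x=(\tau,q,s,\mu)\in\mathbb R^3\times\mathbb R^{n_w}$ and data
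$$
\begin{aligned}
F(x,w)&=(1,0,0,0),\qquad G(x,w)=(\tau,q+1,\tau,w),\\
C&=\{x:\ (q\in\{0,1\}\text{ and }\tau\leq1)\text{ or }q=2\}\times W,\\
D&=\{(x,w): q=0,\ \tau\in[0,1],\ w\in W\}\\
&\quad\ \cup\{(x,w): q=1,\ ((s,\mu),(\tau,w))\in R\}.
\end{aligned}\tag{4}
$$
Its initial state is always $\xi=0$, which we omit from the terminology of Definition 2.

System (4) consists of a clock, a counter and a sample-and-hold element. The first jump stores the current time and input value. The second is enabled when the stored and current samples form a pair in $R$. Both must occur by time $1$ for flow to continue. Assumption 3.1 holds, and e- and ae-solutions coincide because the flow constraint is closed and does not involve the input. Solutions from the origin jump at most twice, so they are complete if and only if they are $t$-complete.

We specify $R$ through rules. A *rule* is an implication about an ordered pair of samples $(t,\eta),(t',\eta')\in[0,1]\times W$. Its premise is built with "and" and "or" from finitely many *non-strict* rational affine inequalities or equalities. Its conclusion is built in the same way from *strict* rational affine inequalities. Primes refer to the second sample. A function $w$ *obeys* a rule if the implication holds for $(t,w(t)),(t',w(t'))$ for all $t,t'\in[0,1]$, including $t=t'$.

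**Lemma 4.1.** *From finitely many rules one can compute a two-jump system whose blocking inputs are exactly the inputs obeying all the rules.*

*Proof.* The pairs that violate a rule satisfy its premise and the negation of its conclusion, so they form a polyhedral set. Let $R$ consist of the pairs that violate some rule in at least one of their two orders.

Along any solution to (4) from the origin, $\tau=t$ and $q=j$. Hence a $t$-complete solution exists if and only if $((t,w(t)),(t',w(t')))\in R$ for some $0\leq t\leq t'\leq1$. Since $R$ is symmetric, this means that $w$ violates a rule. $\square$

**Example 4.1.** Take $W=[-1,1]$ and the rules "$t=0\Rightarrow\eta<0$", "$t=1\Rightarrow\eta>0$" and "$t\geq0\Rightarrow(\eta<0$ or $\eta>0)$". By the intermediate value theorem, every continuous input admits a complete solution. A step from $-1$ to $1$ at time $1/2$ blocks.

Below, functions on $[0,1]$ are turned into inputs by setting $w(t)=w(1)$ for $t>1$.

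### 4.2 Space-filling inputs

We now give rules that force part of the input to take every value in a cube. The function constructed to obey them is a variant of Lebesgue's space-filling map on the Cantor set.

Fix $N\geq1$, put $M=2^{N+1}+2$, and list $\{-1,1\}^N$ as $e_1,\dots,e_{2^N}$. Consider input components
$$
p\in[-3,3]^N,\qquad\rho\in[0,4],\qquad\ell\in[0,1].
$$
Informally, a sample with $\rho\leq3$ promises that the cube with center $p$ and radius $\rho$ will be filled during $[t,t+\ell]$. The rules are as follows, with one copy of (P2) for each $i\in\{1,\dots,2^N\}$.

- **(P1)** If $t=0$, then $\|p\|+1<\rho<3$.
- **(P2)** If $\rho\leq3$ and $t'=t+2i\ell/M$, then $\ell'<2\ell/M$ and
$$\big\|p'-p-\tfrac{\rho}{2}e_i\big\|+\tfrac{\rho}{2}<\rho'<\tfrac34\rho .$$
- **(P3)** If $\rho\leq3$ and $t\leq t'\leq t+\ell$, then $\|p'-p\|<2\rho$.

**Lemma 4.2.**

*(i) If $(p,\rho,\ell)$ obeys (P1)–(P3), then $p([0,1])\supseteq[-1,1]^N$.*

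*(ii) Some function $(p,\rho,\ell)$ obeys (P1)–(P3) and is locally constant outside a compact null set.*

*Proof.* To prove (i), fix $z\in[-1,1]^N$. We construct times $t_k$ such that, writing $(p_k,\rho_k,\ell_k)$ for the value at $t_k$,
$$
\|z-p_k\|\leq\rho_k\leq3,\qquad J_k:=[t_k,t_k+\ell_k]\subseteq[0,1].\tag{5}
$$
By (P1), this holds for $t_0=0$. Given (5), choose $i$ with $\|z-p_k-\rho_ke_i/2\|\leq\rho_k/2$, and put $t_{k+1}=t_k+2i\ell_k/M\in J_k$. Rule (P2) and the triangle inequality give
$$
\|z-p_{k+1}\|<\rho_{k+1}<\tfrac34\rho_k,\qquad
t_{k+1}+\ell_{k+1}<t_k+\tfrac{2i+2}{M}\ell_k\leq t_k+\ell_k.
$$
Thus (5) holds for $k+1$, the compact intervals $J_k$ are nested, and $\rho_k\to0$. For $t\in\bigcap_kJ_k$, rule (P3) and (5) give $\|p(t)-z\|<3\rho_k$ for all $k$. Hence $p(t)=z$.

To prove (ii), put $\bar\rho_k=2(2/3)^k$. For finite words $\sigma$ over $\{1,\dots,2^N\}$, start from $t_\emptyset=0$ and $p_\emptyset=0$. If $\sigma$ has length $k$, set
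$$
t_{\sigma i}=t_\sigma+2iM^{-k-1},\qquad p_{\sigma i}=p_\sigma+\tfrac12\bar\rho_ke_i,\qquad I_\sigma=[t_\sigma,t_\sigma+M^{-k}].
$$
The intervals $I_{\sigma i}$ are pairwise disjoint and contained in $\operatorname{int}I_\sigma$. In particular, the times $t_\sigma$ are distinct. The intervals belonging to words of length $k$ have total length $(2^N/M)^k\leq2^{-k}$. Hence the set $Z$ of points lying in an interval of every level is compact and null.

For $t\in[0,1]\setminus Z$, let $p(t)=p_\sigma$, where $\sigma$ is the longest word with $t\in I_\sigma$. For $t\in Z$, let $p(t)$ be the limit of $p_\sigma$ along the words with $t\in I_\sigma$. Then $p(t_\sigma)=p_\sigma$, and for $\sigma$ of length $k$,
$$
\|p(t)-p_\sigma\|\leq\tfrac12\sum_{j\geq k}\bar\rho_j=\tfrac32\bar\rho_k\qquad\text{for all }t\in I_\sigma.\tag{6}
$$
In particular, $\|p(t)\|\leq3$. Put $(\rho,\ell)=(\bar\rho_k,M^{-k})$ at $t_\sigma$ when $\sigma$ has length $k$, and $(\rho,\ell)=(4,0)$ at all other times.

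Rule (P1) reads $1<2<3$. The premises of (P2) and (P3) force $t=t_\sigma$ for some $\sigma$. In (P2) we then have $t'=t_{\sigma i}$, and the conclusion reads $\ell/M<2\ell/M$ and $\rho/2<2\rho/3<3\rho/4$. Rule (P3) follows from (6).

Finally, the endpoints of the intervals $I_\sigma$ accumulate only in $Z$. Together with $Z$ they form a compact null set, outside which $(p,\rho,\ell)$ is locally constant. $\square$

We may append to the function in (ii) further components that are *arbitrary* functions of $p(t)$. The result is still locally constant outside a compact null set, and is therefore Lebesgue measurable.

### 4.3 Borel inputs do not suffice

The next proposition shows that Theorem 3.3 fails when "one jump" is replaced by "two jumps". It uses the standard fact that the graph of an irrational rotation has a two-coloring but no measurable one, see [16].

**Proposition 4.3.** *There is a two-jump system with $n_w=4$ that is $\mathcal B_W$-solvable but not $\mathcal L_W$-solvable.*

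*Proof.* Take $N=1$ and $w=(p,\rho,\ell,c)$ with $c\in[-1,1]$. Apply Lemma 4.1 to (P1)–(P3) and the following rule.

- **(O)** If $p,p'\in[\frac13,1]$ and $p'\in\{2p,\frac23p\}$, then $c<0<c'$ or $c'<0<c$.

Choose a representative $z$ of each coset of $\{2^a3^b:a,b\in\mathbb Z\}$ in the multiplicative group $(0,\infty)$. Define $\chi(2^a3^bz)=(-1)^a$, and $\chi=0$ on $(-\infty,0]$. The function from Lemma 4.2(ii), together with $c=\chi\circ p$, is a blocking input in $\mathcal L_W$.

Suppose now that a Borel input blocks. On $X=[\frac13,1)$, define $Tz=2z$ for $z<\frac12$ and $Tz=\frac23z$ otherwise. In the coordinate $\log_3z$ modulo $1$, this is the rotation by the irrational number $\log_32$. The set
$$
A=X\cap p(\{t\in[0,1]:c(t)>0\})
$$
is Lebesgue measurable by Lusin's theorem. For each $z\in X$, Lemma 4.2(i) provides times $t,t'$ with $p(t)=z$ and $p(t')=Tz$. By (O), $c(t)$ and $c(t')$ have strictly opposite signs for every such pair of times. Hence $z\in A$ if and only if $Tz\notin A$. Consequently, $A$ has measure $1/2$ in the logarithmic coordinate and is invariant under $T^2$. This contradicts the ergodicity of the irrational rotation $T^2$. $\square$

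### 4.4 Dependence on the continuum hypothesis

A *line in direction $i$* in a product $X^d$ is obtained by fixing all coordinates except the $i$th. We use the following theorem of Kuratowski [6], whose case $n=1$ is due to Sierpiński.

> Let $n\geq1$ and $d=n+1$. A set $X$ has cardinality at most $\aleph_n$ if and only if $X^d=E_1\cup\dots\cup E_d$, where each $E_i$ meets every line in direction $i$ in an at most countable set.

Call a set *$i$-thin* if it meets every line in direction $i$ in at most one point. By enumerating its points on each line, a set $E_i$ as above is a countable union of $i$-thin sets, and the converse is clear. Thus, for any nondegenerate interval $X$,
$$
2^{\aleph_0}\leq\aleph_n\iff X^d=\bigcup_{i=1}^d\bigcup_{k\in\mathbb N}A_{i,k}\ \text{ for some $i$-thin sets }A_{i,k}.\tag{7}
$$

**Theorem 4.4.** *For each $n\geq1$ there is an explicit two-jump system $\mathcal H_n$, with $n_w=n+6$ and $n_x=n+9$, such that*

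*(i) $\mathcal H_n$ is $\mathcal B_W$-solvable;*

*(ii) $\mathcal H_n$ is $\mathcal L_W$-solvable if and only if $2^{\aleph_0}>\aleph_n$;*

*(iii) if $2^{\aleph_0}\leq\aleph_n$, then some blocking input is locally constant outside a compact null set.*

*In particular, $\mathcal H_1$ has a complete solution from the origin for every input in $\mathcal L_W$ if and only if CH is false.*

*Proof.* Let $d=n+1$ and $N=d+1$. Write $p=(u,r)$ with $u\in[-3,3]^d$ and $r\in[-3,3]$. The input is
$$
w=(u,r,\rho,\ell,a,c),\qquad a\in[1,d+1],\quad c\in[0,2].
$$
The components $a$ and $c$ will encode the indices $i$ and $k$ in (7). The component $r$ is a tolerance, which lets us express an equality through strict inequalities. Let $\mathcal H_n$ be given by Lemma 4.1 for (P1)–(P3) and the following rules, with one copy of (K4) for each $i\in\{1,\dots,d\}$.

- **(K1)** If $r=1$, then $c<1$.
- **(K2)** If $c\leq1$ and $r'=r/2$, then $c'<1$.
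- **(K3)** If $c,c'\leq1$ and $u=u'$, then $c<2c'$.
- **(K4)** If $c,c'\leq1$, $\ c/2\leq c'\leq2c$, $\ a,a'\in[i,i+1]$, and $u_j=u_j'$ for all $j\neq i$, then $|u_i-u_i'|<r$.

*Step 1: a blocking input yields a cover.* Let $w$ obey all the rules. For $i\in\{1,\dots,d\}$ and $k,m\in\mathbb N$, define
$$
T_{i,k,m}=\{t\in[0,1]:\ r(t)=2^{-m},\ a(t)\in[i,i+1],\ c(t)\in[2^{-k-1},2^{-k}]\},
$$
$$
A_{i,k}=\{z\in[-1,1]^d:\ z\in u(T_{i,k,m})\text{ for infinitely many }m\}.
$$

Fix $z\in[-1,1]^d$. By Lemma 4.2(i), for each $m$ there is $t_m$ with $p(t_m)=(z,2^{-m})$. Rules (K1) and (K2) give $c(t_m)<1$ by induction on $m$. Rule (K3), applied to the times $(t_0,t_0)$ and $(t_0,t_m)$, gives $c(t_0)>0$ and $c(t_m)>c(t_0)/2$. Hence finitely many of the intervals $[2^{-k-1},2^{-k}]$ cover all the values $c(t_m)$. By the pigeonhole principle, some pair $(i,k)$ satisfies $t_m\in T_{i,k,m}$ for infinitely many $m$. The sets $A_{i,k}$ therefore cover $[-1,1]^d$.

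Now let $z,z'\in A_{i,k}$ lie on the same line in direction $i$. Fix $m'$ and $t'\in T_{i,k,m'}$ with $u(t')=z'$. For arbitrarily large $m$ there is $t\in T_{i,k,m}$ with $u(t)=z$. The samples at $t,t'$ satisfy the premise of (K4), so $|z_i-z_i'|<2^{-m}$. Thus $z=z'$, and $A_{i,k}$ is $i$-thin. By (7), the existence of a blocking input implies $2^{\aleph_0}\leq\aleph_n$.

*Step 2: no Borel input blocks.* If the input in Step 1 were Borel, each $u(T_{i,k,m})$ would be Lebesgue measurable by Lusin's theorem, and hence so would each $A_{i,k}$. A measurable $i$-thin set is null by Fubini's theorem. Countably many null sets cannot cover $[-1,1]^d$. This proves (i).

*Step 3: a cover yields a blocking input.* Suppose that $2^{\aleph_0}\leq\aleph_n$, and take a cover as in (7) with $X=[-3,3]$. To each $z\in X^d$ assign a pair $(i(z),k(z))$ with $z\in A_{i(z),k(z)}$. Take $(u,r,\rho,\ell)$ from Lemma 4.2(ii), and set
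$$
(a(t),c(t))=\begin{cases}\big(i(u(t))+\tfrac12,\ 3^{-k(u(t))-1}\big)&\text{if }r(t)>0,\\ (1,2)&\text{if }r(t)\leq0.\end{cases}
$$
These components are functions of $p(t)$. Hence $w$ is locally constant outside a compact null set and belongs to $\mathcal L_W$.

For this input, the conditions $c\leq1$, $c<1$ and $r>0$ are equivalent, which gives (K1) and (K2). The premise of (K3) implies $c=c'>0$, so its conclusion holds. Under the premise of (K4), we have $r,r'>0$ and $i(u)=i(u')=i$. Also $k(u)=k(u')$, since $c'/c$ is an integer power of $3$ lying in $[\frac12,2]$. Thus $u$ and $u'$ belong to one $i$-thin set and lie on one line in direction $i$. Therefore $|u_i-u_i'|=0<r$.

The input obeys all the rules and so blocks. This proves (iii) and, with Step 1, also (ii). $\square$

Theorem 4.4 limits the necessary and sufficient conditions one can hope for. Conditions of viability or Lyapunov type typically assert that there is a closed set, or a continuous function, satisfying an explicit condition at every state and input value. Such objects can be coded by sequences of integers. For rational polyhedral data, this leads to sentences of the form
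$$
\exists\,y\in\mathbb N^{\mathbb N}\ \ \forall\,z\in\mathbb N^{\mathbb N}:\ \Psi(y,z),\tag{8}
$$
where $\Psi$ is a formula of arithmetic whose quantifiers range over integers only. These are the $\Sigma^1_2$ sentences.

**Corollary 4.5.** *Suppose that ZFC is consistent. Then ZFC neither proves nor refutes that $\mathcal H_1$ is $\mathcal L_W$-solvable. Nor does it prove this property equivalent to any sentence of the form (8).*

*Proof.* By the theorems of Gödel and Cohen, CH is consistent with ZFC and its negation can be forced. By Shoenfield's absoluteness theorem, forcing does not change the truth value of a $\Sigma^1_2$ sentence. See [17] for these results. Both claims now follow from Theorem 4.4(ii). $\square$

**Remark 4.1.** The phenomenon persists when all maximal solutions from the origin are complete. Add to (4) the option of a jump $x^+=x$ whenever $q\in\{0,1\}$ and $\tau=1$. Every solution from the origin with bounded domain can then be extended, while $t$-complete solutions exist for the same inputs as before. For this modification of $\mathcal H_1$, the statement that Zeno behavior can be avoided for every input in $\mathcal L_W$ is equivalent to the failure of CH.

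## 5 The case of càdlàg inputs

The restriction to $\mathcal{PC}_W$ proposed in [1] excludes the blocking inputs of Proposition 4.3 and Theorem 4.4. It does not, however, make solvability testable by an algorithm.

**Proposition 5.1.** *No algorithm decides whether a given two-jump system with $n_w=5$ is $\mathcal{PC}_W$-solvable.*

*Proof.* We reduce from the halting problem for deterministic two-counter machines started with zero counters, which is undecidable [18]. A configuration is a vector in $\{1,\dots,L\}\times\mathbb N^2$, consisting of an instruction label and two counters. Each step changes a counter by at most one. The *type* $\theta$ of a configuration $k$ records its label and which counters vanish. If the label is not a halting one, the successor of $k$ is $k+\delta_\theta$, where $\delta_\theta\in\mathbb Z^3$ depends only on $\theta$. Let $k_0=(1,0,0),k_1,\dots$ be the run of the machine.

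Take $w=(y,\varepsilon,f)\in[0,L]^3\times[0,1]\times[-2,2]$. We say that a sample *matches* a type $\theta$ with label $j$ if $|y_1-j(1-t)|\leq(1-t)/3$ and, for $i=2,3$,
$$
y_i\leq\tfrac13(1-t)\ \text{ if that counter vanishes in }\theta,\qquad y_i\geq\tfrac23(1-t)\ \text{ otherwise}.
$$
Apply Lemma 4.1 to the following rules, with one copy of (M2) for each non-halting type $\theta$ and each $b\in\{-1,1\}$.

- **(M1)** If $t=0$, then $f>1$ and $\|y-k_0\|<\varepsilon<1/6$.
- **(M2)** If $t'=(1+t)/2$, $\ bf\geq1$, and the first sample matches $\theta$, then $bf'<-1$ and
$$\big\|y'-\tfrac12\big(y+(1-t)\delta_\theta\big)\big\|<\varepsilon'<\varepsilon/4 .$$

Put $t_m=1-2^{-m}$. Suppose first that the machine never halts and that $w$ obeys the rules. We claim that for all $m$,
$$
(-1)^mf(t_m)>1,\qquad\varepsilon(t_m)<\tfrac16\,4^{-m},\qquad\|2^my(t_m)-k_m\|<\tfrac16\sum_{j=0}^m2^{-j}.
$$
For $m=0$, this follows from (M1). If the claim holds for $m$, the last bound is below $1/3$, so the sample at $t_m$ matches the type of $k_m$. Rule (M2) then gives the first two inequalities for $m+1$. It also shows that the error in the third increases by less than $2^{m+1}\varepsilon(t_{m+1})<2^{-m-1}/6$. This proves the claim. Consequently, $f$ has no left limit at $1$, and $w\notin\mathcal{PC}_W$.

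Suppose next that the machine halts in the configuration $k_H$. On $[t_m,t_{m+1})$, for $0\leq m\leq H$, define
$$
y(t)=(1-t)k_m,\qquad\varepsilon(t)=5^{-m}/7,\qquad f(t)=2(-1)^m,
$$
and set $w=0$ from $t_{H+1}$ onwards. The counters in $k_m$ are at most $m$, so $w\in\mathcal{PC}_W$. Rule (M1) holds. The premise of (M2) forces $t\in[t_m,t_{m+1})$ for some $m\leq H$, with $b=(-1)^m$ and $\theta$ the type of $k_m$. Since $\theta$ is non-halting, $m<H$. Then $t'\in[t_{m+1},t_{m+2})$, $bf'=-2$, $\varepsilon'=\varepsilon/5>0$, and the norm in (M2) is zero. Hence $w$ blocks.

The system is therefore $\mathcal{PC}_W$-solvable if and only if the machine does not halt. $\square$

## 6 Conclusions

We studied whether a hybrid system has a $t$-complete solution from a given state for every continuous-time input. Borel inputs settle the question when solutions can be chosen causally and, under Assumption 3.1, when one jump is enough. With two jumps and closed polyhedral data, the answer for Lebesgue measurable inputs can depend on the size of the continuum, and the answer for càdlàg inputs is not computable. The gap between Borel and Lebesgue measurable inputs requires solutions that anticipate the input. This gives a reason to include causality when seeking exact conditions for global existence.
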